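# Multi-Task Learning: When Identical Tasks Teach One Another the Opposite

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Li, Hu and Jin proposed a multi-task method in which each task has its own kernel and the models of similar tasks are pulled together in the Square Integrable Space. We ask what this method does when all tasks have the same labels. With a shared kernel the coupling has no effect. We show that with different kernels it can make a task learn the opposite of the labels, and we determine how many tasks this takes. For every convex classification-calibrated loss, a model can be a negative multiple of the common labels if and only if there are at least eight tasks. For the squared loss and a target of unit norm, the smallest inner product between a model and the target, over all kernels and all similarity graphs on $T$ tasks, is

$$-1+\frac{\pi^2}{\ln T-2\ln\ln T+O(1)}.$$

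Reversal persists when every kernel is arbitrarily close to one Gaussian kernel and every task is almost perfectly solved when trained alone. In contrast, the task correlations encoded by the regularizer never fall below $\min_\theta \cos\theta/\cosh\theta\approx-0.1329$, and this constant is sharp.

*Key words:* kernel methods, multi-task learning, square integrable space, negative transfer, graph regularization

## 1. Introduction

We study the method of multiple kernels for multiple tasks (MKMT) of Wu et al. [16]. It learns the model of each task in a separate Reproducing Kernel Hilbert Space (RKHS). The models are compared in the Square Integrable Space (SIS), with nonnegative weights that express task similarity.

The most favorable input for such a method is a collection of identical tasks, with the same instances and the same labels. Every declared similarity is then correct. If the tasks share a kernel, their individual solutions coincide and incur no coupling penalty, so joint training changes nothing. If the kernels differ, one expects a compromise between better and worse fits of the same labels. Can the compromise point *against* the labels, and how far?

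It can. A task pulled toward its neighbor responds with a function from its own RKHS, which may point in a slightly different direction. These turns can add up to a half turn along the task graph. However, each task on the way is also pulled back by its own labels, and passes that pull on to its neighbors. We calculate the outcome of this competition.

We make three contributions.

1. We prove an inequality that limits transfer for all kernels, graphs and convex losses. For the squared loss it determines, up to a constant factor, the number of tasks needed for a nearly complete reversal.
2. We show that exactly eight tasks are needed to reverse the direction of the labels. We also show that validating each kernel on its own task does not prevent reversal.
3. We find the exact limit on the negative task correlation that MKMT can encode, for every number of tasks.

Section 2 discusses earlier work, and Section 3 gives the notation and optimality conditions. Section 4 states the main results. Section 5 treats two particular similarity graphs, and Section 6 concludes. The longer proofs are in the Appendix.

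## 2. Related Work

One line of work expresses task relations by regularization. Evgeniou et al. [6] penalize differences of models in a shared RKHS, and [16] moves the penalty to the SIS. Penalties on differences of predictions also appear in co-regularization [14] and in model-agnostic federated learning [8]. For scalar variables, Laplacian regularization gives nonnegative covariances and update coefficients, by the classical theory of M-matrices; see [13] for a recent account. Our results measure how this positivity fails when the kernels do not commute.

A second line studies learners that pass predictions to one another. Afonin and Karimireddy [1] show that alternating distillation between two kernel learners degrades to zero. Kearns et al. [9] study agents with different features on a directed acyclic graph. The closest geometric result is that of Swartworth et al. [15], who determine the union of the numerical ranges of products of $T$ projections. Such a product can turn a unit vector into its negative up to an error of order $1/T$. In that setting the vector enters only once and influence runs one way. In MKMT every task keeps its labels and influence is mutual, and we find that the order becomes $1/\ln T$. To our knowledge, the worst case over all kernels and graphs has not been studied for this problem.

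We borrow several ideas. Testing an equation against an exponentially weighted copy of its solution is Agmon's method [2]; see [7] for M-matrices and [5] for matrix potentials. Their weights depend on the potential, whereas ours depend only on the directions and norms of the solution. The form of one of our weights is familiar from the parabolic Harnack inequality [11]. Replacing an unknown design by local energy constraints is a technique from photonic design [10]. The kernel perturbation in Theorem 4.4 is the BFGS update [12].

## 3. Premise

### 3.1. Notations

Let $\mu$ be a probability measure on a compact subset $\mathcal X$ of a Euclidean space. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the SIS $\mathcal L^2(\mathcal X,\mu)$, which we assume has dimension at least two. Task $t$ has a Mercer kernel $\kappa_t$, with RKHS $\mathcal H_t$ and integral operator $L_{\kappa_t}$. The MKMT problem is

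$$\min_{f_t\in\mathcal H_t}\ \sum_{t=1}^T\mathcal E_t(f_t)+\gamma_1\sum_{t=1}^T\|f_t\|_{\kappa_t}^2+\frac12\sum_{s,t=1}^T w_{st}\|f_s-f_t\|^2. \tag{1}$$

Here $\gamma_1>0$, and each loss $\mathcal E_t$ is nonnegative, convex and continuous on the SIS. The weights are $w_{st}=\gamma_2\delta(s,t)$, where $\delta(s,t)\in[0,1]$ is the task similarity. Thus $w$ can be any symmetric nonnegative matrix. The solution exists and is unique by strong convexity.

When $\mu$ is the empirical distribution, (1) gives the practical solution of [16]. When $\mu$ is the marginal distribution and the losses are expected losses, it is the population version of the method.

We call the tasks *identical* if they have the same loss. The *squared loss* is $\mathcal E_t(f)=\|f-y\|^2$, where the target $y$ is continuous and $\|y\|=1$. This includes labels $\pm1$ on distinct training points. We fix a continuous unit vector $z\perp y$ and put

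$$v(\psi)=-y\cos\psi+z\sin\psi .$$

### 3.2. Optimality Conditions

The adjoint of the inclusion of $\mathcal H_t$ in the SIS is $L_{\kappa_t}$. Hence $(f_t)$ solves (1) if and only if there are $g_t\in-\frac12\partial\mathcal E_t(f_t)$ such that

$$\gamma_1f_t=L_{\kappa_t}b_t,\qquad b_t=g_t-\sum_s w_{st}(f_t-f_s). \tag{2}$$

Let $r_t=\|f_t\|$. For models of nonzero norm, let $\theta_{st}\in[0,\pi]$ be the angle between $f_s$ and $f_t$, and let $p_t=\langle g_t,f_t\rangle/r_t$. The number $p_t$ measures how strongly the loss of task $t$ favors enlarging $f_t$. For the squared loss, $p_t=\cos\varphi_t-r_t$, where $\varphi_t$ is the angle between $f_t$ and $y$.

**Lemma 3.1.** *The solution of (1) satisfies*

$$p_t\ \geqslant\ \sum_s w_{st}(r_t-r_s\cos\theta_{st})\qquad\text{whenever } r_t>0, \tag{3}$$

*where $r_s\cos\theta_{st}$ means zero if $r_s=0$. Conversely, suppose that continuous functions $f_t$ of nonzero norm satisfy (3) strictly, for some choice of the $g_t$. Then they solve (1) for suitable kernels of rank one.*

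*Proof.* Inequality (3) says that $\langle b_t,f_t\rangle\geqslant0$, and (2) gives $\langle b_t,f_t\rangle=\gamma_1\|f_t\|_{\kappa_t}^2$. Conversely, (2) holds for $\kappa_t(x,x')=\gamma_1f_t(x)f_t(x')/\langle b_t,f_t\rangle$. □

We call functions and weights as in the converse an *admissible configuration*.

## 4. Our Results

### 4.1. Transfer Inequality

The first theorem removes the graph from (3). It does not require identical tasks.

**Theorem 4.1 (Transfer Inequality).** *For any kernels, weights and losses, and any task $t$ with $r_t>0$, the solution of (1) satisfies*

$$-p_t\ \leqslant\ \sum_{s:\,r_s>r_t}p_s\exp\left(-\frac{\theta_{st}^2}{\ln(r_s/r_t)}\right).$$

A model can therefore be held against its own loss only by larger models. Their influence is exponentially small if they point in another direction and are only slightly larger. The proof is in Appendix A.

### 4.2. Worst-Case Reversal

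Consider identical tasks with the squared loss. Applied to a model of largest norm, Theorem 4.1 gives $p_t\geqslant0$ for that model. Hence all models have norm at most one, and $\langle f_t,y\rangle\geqslant-1$.

If the operators $L_{\kappa_t}$ commute, then $\langle f_t,y\rangle\geqslant0$. Indeed, (1) then separates in a common eigenbasis, and clipping each coefficient to the interval between zero and the coefficient of $y$ increases no term. Without commutativity, almost the whole negative range is reached.

**Theorem 4.2.** *Let $N(h)$ be the least number of identical tasks for which some kernels and weights give $\langle f_t,y\rangle\leqslant-e^{-h}$ for some $t$. For every $\mu$, every $y$ and $0<h\leqslant1$,*

$$\frac12\,h^{-2}e^{\pi^2/h}\ \leqslant\ N(h)\ \leqslant\ 4000\,h^{-2}e^{\pi^2/h}.$$

*The upper bound is achieved by an admissible configuration with $f_t=-e^{-h}y$. Consequently, over all kernels and weights on $T$ tasks,*

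$$\inf\,\langle f_t,y\rangle=-1+\frac{\pi^2}{\ln T-2\ln\ln T+O(1)}\qquad(T\to\infty). \tag{4}$$

The squared error of a task can thus approach four times that of the zero function, although all tasks agree on the target. The theorem is also a guarantee, since coming close to this extreme takes exponentially many tasks. The proof is in Appendix B.

### 4.3. Eight Tasks

A classifier depends only on the direction of its model, and reversing the direction takes few tasks. Let $\mu$ be uniform on $n\geqslant2$ distinct points with labels $y_i=\pm1$, and let

$$\mathcal E_t(f)=\frac1n\sum_{i=1}^n\ell(y_if(x_i)).$$

We assume that $\ell\geqslant0$ is convex and differentiable at zero, with $\ell'(0)<0$. These are the convex classification-calibrated losses [4]. They include the hinge, logistic and squared losses.

**Theorem 4.3.** *For every such loss and training set, the following are equivalent.*

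1. *There are kernels, weights, a task $t$ and $c>0$ such that the solution of (1) satisfies $f_t(x_i)=-cy_i$ for all $i$.*
2. *$T\geqslant8$.*

Such a task misclassifies every training instance. The proof is in Appendix C. Its eight-task construction is admissible, and it also applies to the squared loss for arbitrary $\mu$ and $y$.

### 4.4. Nearly Equal Kernels

The kernels in Lemma 3.1 have rank one, and some would perform poorly alone. In [16], each kernel is selected by its performance on its own task. The next theorem shows that this precaution does not exclude reversal, even if the kernels are almost the same.

**Theorem 4.4.** *Let $\mathcal X$ be infinite and equal to the support of $\mu$. Let $\kappa$ be a Mercer kernel with $L_\kappa$ injective, such as a Gaussian kernel. Take an admissible configuration $f_1,\dots,f_T$ for the squared loss, and let $\epsilon>0$. Then there are $2T$ identical tasks $t^\pm$, weights, $\gamma_1>0$ and Mercer kernels $\kappa_t^\pm$ such that:*

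1. *each $\kappa_t^\pm-\kappa$ has rank at most two and supremum norm at most $\epsilon$;*
2. *each task, trained alone with the same $\gamma_1$, returns a model within $\epsilon$ of $y$ in the SIS;*
3. *under joint training, the models of the tasks $t^\pm$ are uniformly within $\epsilon$ of $f_t$.*

Doubling $T$ does not change (4), so (4) remains true when we impose the first two conditions. Sixteen tasks suffice for one model to have the wrong sign on all but an arbitrarily small part of $\{y\neq0\}$. The construction, given in Appendix D, needs very strong coupling.

These examples also occur with sampled data. Fix the kernels and parameters, and draw independent instances from $\mu$ with bounded labels of conditional mean $y$. The practical solution satisfies a linear equation $(\gamma_1I+\hat C)\hat f=\hat g$ in $\prod_t\mathcal H_t$, where $\hat C\succeq0$ and $\hat g$ are averages of bounded independent Hilbert–Schmidt operators and vectors. By the law of large numbers, $\hat f$ converges almost surely to the population solution in RKHS norm, and hence uniformly.

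### 4.5. Relation with the Single-Kernel Approach

The two regularization terms in (1) are the squared norm of an inner product $\Omega$ on $\prod_t\mathcal H_t$. Let $K_{st}(x,x')$ be its matrix-valued reproducing kernel. For $R_{ss}R_{tt}>0$, define

$$R_{st}=\int K_{st}(x,x)\,\mu(\mathrm dx),\qquad \operatorname{corr}(s,t)=\frac{R_{st}}{\sqrt{R_{ss}R_{tt}}}.$$

This is the correlation of two tasks in the SIS under the Gaussian prior with covariance $K$. For the graph regularizer of [6] it is nonnegative, because the inverse of a Laplacian plus $\gamma_1I$ has nonnegative entries. Different kernels allow negative values, but only small ones.

**Theorem 4.5.** *Let $\mu$ have finite support, let $T\geqslant2$, and let $C_m$ be the Chebyshev polynomial of the first kind of degree $m$. Over all kernels, weights and $\gamma_1>0$,*

$$\inf\,\operatorname{corr}(s,t)=\inf_{0<x<1}\frac{C_{T-1}(x)}{C_{T-1}(1/x)}.$$

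*This value is $0$ for $T=2$ and $4\sqrt3-7$ for $T=3$. As $T\to\infty$, it decreases to*

$$\min_{0\leqslant\theta\leqslant\pi}\frac{\cos\theta}{\cosh\theta}\approx-0.1329 .$$

No number of auxiliary tasks lets the regularizer express a strong negative correlation between two tasks, although the fitted models can be almost exactly opposite. The proof is in Appendix E.

## 5. Two Similarity Graphs

We return to identical tasks with the squared loss. The heuristic of [16] takes $\delta(s,t)$ to be the cosine of two label vectors, which here makes all similarities equal. This choice limits the harm.

**Proposition 5.1.** *If all $w_{st}$ equal $w$, then $\langle f_t,y\rangle\geqslant-1/8$. No larger constant holds for all $T$, $w$ and kernels.*

*Proof.* Let $\bar f$ be the mean model and put $\zeta=(y+wT\bar f)/(1+wT)$. Then $b_t=(1+wT)(\zeta-f_t)$. Since $\langle b_t,f_t\rangle\geqslant0$, each $f_t$ lies in the ball with diameter $[0,\zeta]$, and so does $\bar f$. It follows that $\langle y-\zeta,\zeta\rangle=wT\langle\zeta-\bar f,\zeta\rangle\geqslant0$. Therefore

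$$\langle f_t,y\rangle\geqslant\tfrac12\big(\langle\zeta,y\rangle-\|\zeta\|\big)\geqslant\tfrac12\big(\|\zeta\|^2-\|\zeta\|\big)\geqslant-\tfrac18 .$$

For sharpness, fix $0<c<1$. Let $f_1=\frac{c^2}4v(\pi/3)$, let all other models be $\frac c2v(2\pi/3)$, and put $w=W/(T-1)$. At task 1 the right side of (3) is $-Wc(1-c)/4$, so (3) is strict for large $W$. At the other tasks $p_t=(1-c)/2$ and the right side is $O(W/T)$. The configuration is thus admissible for large $T$, and $\langle f_1,y\rangle=-c^2/8$. □

A simple hierarchy, in contrast, already gives the order in (4).

**Proposition 5.2.** *Let $\delta$ be the adjacency matrix of the complete binary tree of depth $2m$, and let $\gamma_2=m^3$. For large $m$, some kernels make the model at the root equal to $-(1-O(1/\ln T))\,y$.*

*Proof.* Put $\theta=\pi/m$ and $\lambda=2\theta^2$. Give each task at depth $k$ the model $r_kv(\min\{k,m\}\theta)$. Take $r_k=(1-1/m)e^{(k-m)\lambda}$ for $k\leqslant m+1$, and let each later increment of $r_k$ be half the preceding one. Then $r_k\leqslant1-1/m+O(m^{-2})$ for all $k$.

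At depths $k\leqslant m$ we have $p_k>-2$, while the right side of (3) is at most

$$m^3r_k\big[3-(e^{-\lambda}+2e^\lambda)\cos\theta\big]=m^3r_k\big[-\theta^2/2+O(\theta^4)\big],$$

which tends to $-\infty$ uniformly in $k$. At greater depths $p_k=1-r_k\geqslant1/(2m)$. There the right side is zero at internal vertices and $O(m2^{-m})$ at leaves. Lemma 3.1 applies, and $r_0=1-O(1/m)$. □

## 6. Conclusion

We have shown that coupling different RKHSs in the SIS can reverse a model even when the tasks are identical. We determined the number of tasks needed to reverse its direction, the asymptotic size of the worst reversal, and the exact limit on negative task correlation.

These are worst-case results, and our kernels depend on the target. They do not say how often reversal occurs in applications. It remains open (1) whether Gaussian kernels that differ only in bandwidth can attain (4), (2) what replaces (4) for other losses, and (3) which graphs keep the inner product bounded away from $-1$.

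## References

[1] Afonin, A., Karimireddy, S. P., 2022. Towards model-agnostic federated learning using knowledge distillation. In: ICLR. arXiv:2110.15210.

[2] Agmon, S., 1982. Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations. Princeton University Press.

[3] Aronszajn, N., 1950. Theory of reproducing kernels. Transactions of the American Mathematical Society 68, 337–404.

[4] Bartlett, P., Jordan, M., McAuliffe, J., 2006. Convexity, classification, and risk bounds. Journal of the American Statistical Association 101, 138–156.

[5] Davey, B., Isralowitz, J., 2022. Exponential decay estimates for fundamental matrices of generalized Schrödinger systems. arXiv:2207.05790.

[6] Evgeniou, T., Micchelli, C., Pontil, M., 2005. Learning multiple tasks with kernel methods. Journal of Machine Learning Research 6, 615–637.

[7] Filoche, M., Mayboroda, S., Tao, T., 2021. The effective potential of an M-matrix. arXiv:2101.01672.

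[8] Jung, A., et al., 2023. Towards model-agnostic federated learning over networks. arXiv:2302.04363.

[9] Kearns, M., Roth, A., Ryu, E., 2025. Networked information aggregation via machine learning. arXiv:2507.09683.

[10] Kuang, Z., Miller, O., 2020. Computational bounds to light–matter interactions via local conservation laws. Physical Review Letters 125, 263607.

[11] Li, P., Yau, S.-T., 1986. On the parabolic kernel of the Schrödinger operator. Acta Mathematica 156, 153–201.

[12] Nocedal, J., Wright, S., 2006. Numerical Optimization, 2nd ed. Springer.

[13] Richardson, R., 2026. When is a graph a covariance? Bayesian residual propagation under covariance uncertainty. arXiv:2610.04989.

[14] Sindhwani, V., Rosenberg, D., 2008. An RKHS for multi-view learning and manifold co-regularization. In: ICML.

[15] Swartworth, W., Needell, D., Ward, R., Kong, M., Jeong, H., 2023. Nearly optimal bounds for cyclic forgetting. Advances in Neural Information Processing Systems 36.

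[16] Wu, W., Li, H., Hu, Y., Jin, R. Multi-task learning: Multiple kernels for multiple tasks. Manuscript.

## Appendix A. Proof of Theorem 4.1 (Transfer Inequality)

We need two lemmas, which are also used later.

**Lemma A.1.** *Let $(f_s)$ solve (1). Assign numbers $q_s\geqslant0$ to the tasks with $r_s>0$, such that every pair satisfies*

$$q_j(r_j-r_k\cos\theta_{jk})+q_k(r_k-r_j\cos\theta_{jk})\geqslant0. \tag{5}$$

*Then $\sum_sq_sp_s\geqslant0$.*

*Proof.* Multiply (3) by $q_t$ and sum. On the right, a pair of nonzero models contributes $w_{jk}$ times the expression in (5). A pair with $r_j=0<r_k$ contributes $w_{jk}q_kr_k\geqslant0$. □

**Lemma A.2.** *Let $\lambda=\ln(r_k/r_j)>0$ and $0\leqslant\theta<\pi/2$. Then*

$$\frac{r_k\cos\theta-r_j}{r_k-r_j\cos\theta}=\frac{1-\tau}{1+\tau}\leqslant e^{-\theta^2/\lambda},\qquad\text{where }\ \tau=\frac{\tan^2(\theta/2)}{\tanh(\lambda/2)}.$$

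*Proof.* For the identity, substitute $\cos\theta=\frac{1-\tan^2(\theta/2)}{1+\tan^2(\theta/2)}$ and $e^{-\lambda}=\frac{1-\tanh(\lambda/2)}{1+\tanh(\lambda/2)}$. The inequality follows from $(1-\tau)/(1+\tau)\leqslant e^{-2\tau}$ and $\tau\geqslant\theta^2/(2\lambda)$. □

*Proof of Theorem 4.1.* Put $q_t=1$. For $r_s>r_t$, put $h_s=\ln(r_s/r_t)$ and $q_s=\exp(-\theta_{st}^2/h_s)$. Put $q_s=0$ for the remaining tasks. By Lemma A.1 it suffices to check (5).

Suppose $r_j\leqslant r_k$. The second term of (5) is nonnegative, so we may assume $q_j>0$ and $r_j<r_k\cos\theta_{jk}$. Let $\lambda=\ln(r_k/r_j)>0$. If $j\neq t$, the triangle inequality for angles and the Cauchy–Schwarz inequality give

$$\frac{\theta_{kt}^2}{h_k}\leqslant\frac{(\theta_{jt}+\theta_{jk})^2}{h_j+\lambda}\leqslant\frac{\theta_{jt}^2}{h_j}+\frac{\theta_{jk}^2}{\lambda}.$$

Hence $q_k/q_j\geqslant\exp(-\theta_{jk}^2/\lambda)$. For $j=t$ this holds with equality. Lemma A.2 now gives (5). □

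## Appendix B. Proof of Theorem 4.2

*Lower bound.* Suppose $\langle f_t,y\rangle\leqslant-e^{-h}$, and put $\beta=\pi-\varphi_t<\pi/2$. Then $r_t\cos\beta\geqslant e^{-h}$, so

$$-p_t=r_t+\cos\beta\geqslant2e^{-h/2}.$$

Consider a task $s$ with $r_s>r_t$ and $p_s>0$. Then $\varphi_s<\pi/2$ and $r_s=e^{-a}\cos\varphi_s$ for some $a>0$, and $p_s\leqslant a$. Put $\sigma=\beta+\varphi_s<\pi$. We have $\theta_{st}\geqslant\pi-\sigma$. Since $\ln\cos x\leqslant-x^2/2$, we also have

$$0<\ln(r_s/r_t)\leqslant h-a-\tfrac12(\beta^2+\varphi_s^2)\leqslant h-a-\sigma^2/4 .$$

By the Cauchy–Schwarz inequality,

$$\frac{(\pi-\sigma)^2}{h-a-\sigma^2/4}+4\ \geqslant\ \frac{\pi^2}{h-a}\ \geqslant\ \frac{\pi^2}h+\frac{\pi^2a}{h^2}.$$

The term of task $s$ in Theorem 4.1 is therefore at most

$$a\,e^{-\pi^2a/h^2}\,e^{4-\pi^2/h}\leqslant e^3\pi^{-2}h^2e^{-\pi^2/h}.$$

All other terms are nonpositive. Hence $T-1\geqslant2\pi^2e^{-3-h/2}h^{-2}e^{\pi^2/h}$, and $2\pi^2e^{-7/2}>1/2$.

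*Weights on a path.* Let $f_0,\dots,f_m$ have successive angles $\theta_k$, with $r_{k-1}<r_k\cos\theta_k$. Given $D_{k-1}>0$, define

$$w_{k-1,k}=\frac{D_{k-1}}{r_k\cos\theta_k-r_{k-1}},\qquad G_k=\frac{r_k-r_{k-1}\cos\theta_k}{r_k\cos\theta_k-r_{k-1}}. \tag{6}$$

This edge contributes $-D_{k-1}$ to the right side of (3) at task $k-1$, and $G_kD_{k-1}$ at task $k$.

*Upper bound.* Put $a=h^2/\pi^2$, $H=h-2a$ and $\Lambda=\pi^2/H$. Then

$$\pi^2\leqslant\Lambda=\frac{\pi^2}h+\frac2{1-2h/\pi^2}\leqslant\frac{\pi^2}h+3.$$

Let $U_k=\min\{2\ln(1+k/2),\Lambda\}$, and let $m$ be the first index with $U_m=\Lambda$. Then $m+1<2e^{\Lambda/2}$. For $1\leqslant k\leqslant m$, the increments $u_k=U_k-U_{k-1}$ satisfy $0<u_k\leqslant2/(k+1)$. In particular $u_k\leqslant1$ and $\sum_ku_k^3<2$. Define

$$f_k=\exp(-h+HU_k/\Lambda)\;v(\pi U_k/\Lambda),\qquad0\leqslant k\leqslant m.$$

Thus $f_0=-e^{-h}y$ and $f_m=e^{-2a}y$.

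The angles $\theta_k=\pi u_k/\Lambda$ and the logarithmic norm ratios $\lambda_k=Hu_k/\Lambda$ satisfy $\theta_k^2/\lambda_k=u_k$, $\theta_k\leqslant u_k/\pi$ and $\lambda_k\leqslant u_k/\pi^2$. Using $\cos^2x\geqslant1-x^2$ and $1/\cosh x\geqslant1-x^2/2$, we bound the quantity in Lemma A.2 by

$$\tau_k\leqslant\frac{u_k}2\cdot\frac{\cosh(\lambda_k/2)}{\cos^2(\theta_k/2)}\leqslant\frac{u_k}{2(1-u_k^2/30)}\leqslant0.52\,u_k<1 .$$

Hence $r_{k-1}<r_k\cos\theta_k$, and

$$\ln G_k=\ln\frac{1+\tau_k}{1-\tau_k}\leqslant\frac{2\tau_k}{1-\tau_k^2}\leqslant\frac{u_k}{1-u_k^2/3}\leqslant u_k+\frac{u_k^3}2 .$$

Use the weights (6) with $D_0=2$ and $D_k=G_kD_{k-1}+2$. Then

$$D_m=2\sum_{j=0}^m\prod_{k=j+1}^mG_k\leqslant2e^{\Lambda+1}\sum_{j=0}^me^{-U_j}\leqslant6e^{\Lambda+1},$$

because $\sum_{j\geqslant0}4(j+2)^{-2}+e^{-\Lambda}<3$.

Attach $M=\lceil D_m/(0.9a)\rceil$ further tasks to task $m$. Give each the model $e^{-a}y$ and the edge weight $D_m/\big(M(e^{-a}-e^{-2a})\big)$. Together these edges contribute $-D_m$ at task $m$.

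At every task $k\leqslant m$, the right side of (3) is now $-2$, while $p_k\geqslant-1-r_k>-2$. At each attached task it is $D_m/M\leqslant0.9a$, while the left side is $1-e^{-a}>0.9a$. The configuration is therefore admissible. Its number of tasks is at most

$$2e^{\Lambda/2}+1+\tfrac{20}3e\pi^2h^{-2}e^\Lambda\leqslant180\,h^{-2}e^\Lambda\leqslant4000\,h^{-2}e^{\pi^2/h}.$$

*Formula (4).* Adding isolated tasks changes no existing model. So for large $T$, the two bounds show that the infimum is $-e^{-h}$, where $x=\pi^2/h$ satisfies $x+2\ln x=\ln T+O(1)$. Hence $x=\ln T-2\ln\ln T+O(1)$. Finally, $1-e^{-h}=\pi^2/(x+O(1))$. □

## Appendix C. Proof of Theorem 4.3

Rescale the objective so that $\ell'(0)=-2$. Subgradients of a convex function are monotone, and they converge to the derivative at any point of differentiability. Hence

$$\langle g_s,f_s\rangle\leqslant\langle y,f_s\rangle,\qquad\text{and}\qquad g_s\to y\ \text{ as }f_s\to0. \tag{7}$$

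*Eight tasks suffice.* For $0\leqslant k\leqslant7$, let $f_k=\epsilon^{8-k}v(\psi_k)$, where

$$(\psi_0,\dots,\psi_7)=\big(0,\tfrac\pi3,\tfrac\pi2,\tfrac{2\pi}3,\tfrac{5\pi}6,\pi,\pi,\pi\big).$$

Choose any subgradients. With $G_k$ as in (6), put $D_0=\epsilon-p_0$ and $D_k=G_kD_{k-1}+\epsilon-p_k$. As $\epsilon\to0$, we have $p_k\to-\cos\psi_k$ and $G_k\to1/\cos\theta_k$. Writing $q_k=\prod_{1\leqslant j\leqslant k}\cos\theta_j$, we obtain $q_kD_k\to\sum_{j\leqslant k}q_j\cos\psi_j$. These eight limits are

$$\tfrac1{32}\,(32,\ 40,\ 40,\ 34,\ 25,\ 16,\ 7,\ -2).$$

For small $\epsilon$, therefore, $D_0,\dots,D_6>0$ and $D_7<0$. Use the weights (6). The right side of (3) is $p_k-\epsilon$ for $k\leqslant6$, and $p_7-\epsilon+D_7$ for $k=7$. The configuration is admissible, and $f_0=-\epsilon^8y$. For $T>8$, add isolated tasks.

*Seven tasks do not suffice.* Suppose $T\leqslant7$ and $f_t=-cy$. We consider only tasks with $r_s>0$. Let $q_s$ be the largest product of the numbers $\max\{\cos\theta_{jk},0\}$ along a sequence of tasks from $t$ to $s$. Then $q_t=1$ and $q_k\geqslant q_j\cos\theta_{jk}$ for all $j,k$. The expression in (5) equals

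$$r_j(q_j-q_k\cos\theta_{jk})+r_k(q_k-q_j\cos\theta_{jk})\geqslant0 .$$

By Lemma A.1 and (7),

$$\sum_s\langle-y,\,q_sf_s/r_s\rangle\leqslant0 .$$

The term of task $t$ is one, so the smallest term is negative. Let it belong to task $s^*$, and take a maximizing sequence of distinct tasks from $t$ to $s^*$. Its product is positive, so its initial segments are also maximizing. Along this sequence, each vector $q_sf_s/r_s$ is therefore an orthogonal projection of the preceding one.

Discard the tasks outside the sequence, and repeat its last vector until there are seven vectors. This does not increase the sum. We obtain $\zeta_0=-y,\zeta_1,\dots,\zeta_6$ with

$$\|\zeta_k\|^2=\langle\zeta_{k-1},\zeta_k\rangle\quad(1\leqslant k\leqslant6),\qquad S:=\sum_{k=0}^6\langle\zeta_0,\zeta_k\rangle\leqslant0. \tag{8}$$

Consider the following numbers.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
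| $\alpha_k$ | 395/122 | 7 | 8 | 8 | 6 | 3 |
| $c_k$ | 395/122 | 13/5 | 24/11 | 13/7 | 3/2 | 1 |
| $d_k$ | 55/122 | 122/15 | 120/11 | 88/7 | 21/2 | 6 |

They satisfy $d_6=2\alpha_6$, $c_6=1$ and $c_1=\alpha_1$. For $k\leqslant5$ they satisfy $d_k=2\alpha_k-\alpha_{k+1}^2/d_{k+1}$ and $c_k=1+\alpha_{k+1}c_{k+1}/d_{k+1}$. Expanding the squares gives the identity

$$2S+2\sum_{k=1}^6\alpha_k\big(\|\zeta_k\|^2-\langle\zeta_{k-1},\zeta_k\rangle\big)=\sum_{k=1}^6\frac{\|d_k\zeta_k+c_k\zeta_0-\alpha_k\zeta_{k-1}\|^2}{d_k}+2-\sum_{k=2}^6\frac{c_k^2}{d_k}.$$

The last sum is $\frac{507}{610}+\frac{24}{55}+\frac{169}{616}+\frac3{14}+\frac16<1.93$. The right side is thus positive, which contradicts (8). □

## Appendix D. Proof of Theorem 4.4

Write $L=L_\kappa$. For $b\neq0$, define

$$\kappa_b(x,x')=\frac{(Lb)(x)\,(Lb)(x')}{\langle b,Lb\rangle}.$$

This kernel depends only on the line through $b$, and it is continuous in $b$ for the supremum norm. The difference $\kappa-\kappa_b$ is a Mercer kernel, since it reproduces the orthogonal complement of $Lb$ in $\mathcal H_\kappa$. Its integral operator maps $g$ to $L\big(g-b\langle g,Lb\rangle/\langle b,Lb\rangle\big)$, and so has null space $\mathbb Rb$. The RKHS of $\kappa-\kappa_b$ is therefore dense in $b^\perp$.

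Let $\kappa(x,x')=\sum_i\nu_ie_i(x)e_i(x')$ be the Mercer expansion, which converges uniformly. Choose $j$ with $\sup_x\sum_{i\geqslant j}\nu_ie_i(x)^2<\epsilon/2$. Choose a unit vector $\chi$ in the span of $e_j,\dots,e_{j+T+1}$ that is orthogonal to $y,f_1,\dots,f_T$. The Cauchy–Schwarz inequality gives $\sup|\kappa_\chi|<\epsilon/2$.

For $0<\eta<1$, put $f_t^\pm=f_t\pm\eta\chi$. Use the given weights within each of the two copies of the tasks, and join $t^+$ to $t^-$ with weight $(\eta^{-3/2}-1)/2$. The vectors in (2) become

$$b_t^\pm=b_t\mp\eta^{-1/2}\chi,\qquad\text{with}\qquad\langle b_t^\pm,f_t^\pm\rangle=\langle b_t,f_t\rangle-\eta^{1/2}.$$

As $\eta\to0$, the line through $b_t^\pm$ tends to the line through $\chi$. We can thus fix $\eta$ so that $\eta\sup|\chi|\leqslant\epsilon$ and every pair $(b,f)=(b_t^\pm,f_t^\pm)$ satisfies

$$\langle b,f\rangle>0,\qquad\sup|\kappa_b|<\epsilon/2,\qquad|\langle y,b\rangle|/\|b\|<\epsilon/2.$$

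Define

$$\kappa_t^\pm(x,x')=\kappa(x,x')-\kappa_b(x,x')+\gamma_1\frac{f(x)f(x')}{\langle b,f\rangle}.$$

Its integral operator maps $b$ to $\gamma_1f$. By (2), the functions $f_t^\pm$ are the joint solution for every $\gamma_1>0$. This proves the third claim. The first claim holds for small $\gamma_1$.

For the second claim, choose $\tilde f$ in the RKHS of $\kappa-\kappa_b$ with $\|\tilde f-y\|<\epsilon/2$. This choice does not depend on $\gamma_1$. Adding a positive semidefinite kernel does not increase RKHS norms [3]. The minimum of the single-task objective is therefore at most $\epsilon^2/4+\gamma_1\|\tilde f\|^2_{\kappa-\kappa_b}$, which is below $\epsilon^2$ for small $\gamma_1$. □

## Appendix E. Proof of Theorem 4.5

Put $m=T-1$ and $c=\inf_{0<x<1}C_m(x)/C_m(1/x)$. Letting $x\to0$ shows that $c\leqslant0$.

*Reduction to one pair of directions.* For any $\Omega$-orthonormal basis $(F^i)$ of $\prod_k\mathcal H_k$, we have $R_{st}=\sum_i\langle F_s^i,F_t^i\rangle$. Let $M_s$ be the $\Omega$-orthogonal complement of $\{f:\|f_s\|=0\}$. It is finite-dimensional, because $\mu$ has finite support.

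By the singular value decomposition, $M_s$ and $M_t$ have orthonormal bases $(A^i)$ and $(B^i)$ with $\Omega(A^i,B^j)=0$ for $i\neq j$ and $\Omega(A^i,B^i)=\rho_i\in[0,1]$. Projecting onto $M_t$ and $M_s$ gives $A_t^i=\rho_iB_t^i$ and $B_s^i=\rho_iA_s^i$ in the SIS. Extending each basis to the whole space, we get

$$R_{ss}=\sum_i\|A_s^i\|^2,\qquad R_{tt}=\sum_i\|B_t^i\|^2,\qquad R_{st}=\sum_i\rho_i\langle A_s^i,B_t^i\rangle,$$

where the last sum runs over the indices common to both bases.

By the Cauchy–Schwarz inequality, it suffices to prove $\rho\cos\theta\geqslant c$ for each pair $A=A^i$, $B=B^i$. Here $\rho=\rho_i$, and $\theta$ is the angle between $A_s$ and $B_t$. We may assume $\theta>\pi/2$.

*Bound on $\rho$.* Let $J(\psi)=\operatorname{arcosh}(1/\cos\psi)$ for $0\leqslant\psi<\pi/2$, and $J(\psi)=\infty$ for $\psi\geqslant\pi/2$. Since $J(0)=0$ and $J'=1/\cos$, the function $J$ is nondecreasing and convex, and $J(\psi)\geqslant\psi$. We claim that

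$$\rho\cosh\Lambda\leqslant1\qquad\text{for every finite }\Lambda\text{ with }0<\Lambda\leqslant mJ(\theta/m). \tag{9}$$

Put $\beta=e^{-\Lambda}$. The claim is clear if $\rho\leqslant\beta$. Otherwise let $f=A-\beta B$. Its components $f_s=(1-\beta\rho)A_s$ and $f_t=(\rho-\beta)B_t$ make the angle $\theta$.

Join every two components of $f$ of nonzero norm by an edge of length $J(\theta_{jk})$. A simple path from $s$ to $t$ has at most $m$ edges, and its angles sum to at least $\theta$. By convexity, $\operatorname{dist}(s,t)\geqslant mJ(\theta/m)\geqslant\Lambda$.

Put $\xi_k=\exp(2\min\{\operatorname{dist}(s,k),\Lambda\})$, and put $\xi_k=1$ if $\|f_k\|=0$. For nonzero components, $\frac12|\ln(\xi_j/\xi_k)|\leqslant J(\theta_{jk})$, which gives $(\xi_j+\xi_k)\cos\theta_{jk}\leqslant2\sqrt{\xi_j\xi_k}$. Consequently

$$\langle f_j-f_k,\ \xi_jf_j-\xi_kf_k\rangle\geqslant0 .$$

This also holds if either component is zero. So $f'=(\xi_kf_k)_k$ satisfies $\Omega(f,f')\geqslant0$.

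The $s$-component of $f'-\xi_sf$ vanishes, so $\Omega(A,f')=\xi_s\Omega(A,f)$. Likewise $\Omega(B,f')=\xi_t\Omega(B,f)$. Since $\xi_s=1$ and $\xi_t=\beta^{-2}$,

$$0\leqslant\Omega(f,f')=(1-\beta\rho)-\beta^{-1}(\rho-\beta)=2-2\rho\cosh\Lambda .$$

This proves (9).

If $\theta/m\geqslant\pi/2$, then (9) forces $\rho=0$. Otherwise put $x=\cos(\theta/m)$. Then $\cos\theta=C_m(x)$ and $\cosh(mJ(\theta/m))=C_m(1/x)$, so $\rho\cos\theta\geqslant c$.

*Sharpness.* Fix $\psi\in(0,\pi/2)$ and put $x=\cos\psi$. Take the path $0,\dots,m$ with unit weights, and let $\kappa_k=v(k\psi)\otimes v(k\psi)$. For $f_k=a_kv(k\psi)$, the regularizer is $a^\top(\gamma_1I+Q)a$, where

$$a^\top Qa=\sum_{k=1}^m\big(a_{k-1}^2+a_k^2-2xa_{k-1}a_k\big)$$

is positive definite. Hence $R_{jk}\to(Q^{-1})_{jk}\cos((j-k)\psi)$ as $\gamma_1\to0$.

By the Chebyshev recurrence, every row of $Q$ except the last annihilates the vector $(C_k(1/x))_{k=0}^m$. Thus $(Q^{-1})_{0m}/(Q^{-1})_{mm}=1/C_m(1/x)$. By symmetry $(Q^{-1})_{00}=(Q^{-1})_{mm}$, so $\operatorname{corr}(0,m)\to C_m(x)/C_m(1/x)$.

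*Values.* For $m=1$ the ratio is $x^2$. For $m=2$ it is $x^2(2x^2-1)/(2-x^2)$, whose minimum is $4\sqrt3-7$, attained at $x^2=2-\sqrt3$. The infimum is nonincreasing in $T$, because isolated tasks can be added. Taking $\Lambda=\theta$ in (9) bounds it below by $\min_{0\leqslant\theta\leqslant\pi}\cos\theta/\cosh\theta$. Taking $x=\cos(\theta/m)$ and using $mJ(\theta/m)\to\theta$ shows that this bound is the limit. □
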